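# A First-Moment Proof that Expected Local Improvement is Non-Starving

Claude

*Autonomous unpublished manuscript*

## Details of the Setting and Methods

**Outcomes** We give a simpler proof of the non-starving lemma of Mandel et al. (2017), beginning with its setting. An MDP has horizon $H$, a finite state set $\mathcal S$, and a set $\mathcal O$ of $O$ outcomes. Taking action $a$ in state $s$ yields outcome $o$ with unknown probability $P(o|s,a)$. The outcome determines a known reward $R(s,o)$ and successor $T(s,o)$.

Each state starts with a finite nonempty set of actions. At queries $k=1,2,\dots$, the agent selects a state and an expert adds one action there. We write $\mathcal A_{s,k}$ for the actions at $s$ just before query $k$, numbered $1,2,\dots$ in order of arrival. The timing of the queries and the agent's behavior between them are arbitrary.

**BOSS** Values are estimated by Best of Sampled Set (Asmuth et al. 2009). At each query, for every available pair $(s,a)$, it draws $J$ fresh samples $\hat P_1(\cdot|s,a),\dots,\hat P_J(\cdot|s,a)$ from the Dirichlet posterior. The samples are independent given the history $\mathcal F_k$ preceding the draw. With $\hat V=0$ once an episode has ended, the estimate is

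$$\hat V(s,t)=\max_{a\in\mathcal A_{s,k},\ j\le J}\ \sum_{o}\hat P_j(o|s,a)\,\bigl[R(s,o)+\hat V(T(s,o),t+1)\bigr].$$

We call the sum the *value* of the sample. All we need about the posterior is its mean. If the prior parameters equal $c$ and an outcome has occurred $x$ times in $n$ trials, its sampled probability has mean $\frac{c+x}{Oc+n}$.

**ELI** Let $V_{max}(s,t)$ be the largest value that any outcome distribution could have in place of a sample. Expected Local Improvement (Mandel et al. 2017) selects a state maximizing the score

$$W_k(s)=\frac{1}{|\mathcal A_{s,k}|+2}\sum_{t=1}^H\bigl(V_{max}(s,t)-\hat V(s,t)\bigr).$$

The summands are nonnegative, and their total is at most $B=2H^2\max|R|$.[1]

**Earlier Arguments** The only previous proof of the lemma that we know of is in the supplement to Mandel et al. (2017). We keep two of its observations: a state with many actions has a small score, and a sample can be improved by moving probability to a better outcome. That proof then follows the sampled values of one action over time, with separate cases according to whether the action is tried finitely or infinitely often. The same division appears in other analyses of posterior sampling (Russo 2016, Proposition 4; Morikawa, Pervin, and Kim 2026, Appendix C.3). We instead bound the score below by a product of independent samples and take its expectation.

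[1] The proof uses only that the summands are nonnegative and bounded, and that no outcome distribution has value above $V_{max}$. The original proof relies on the same properties. In particular, nothing changes if separate samples are drawn for each timestep.

## Proof of Lemma 1

**Lemma 1. (Non-starving; Mandel et al. 2017)** *Run ELI with a prior $f$ under which the outcome distributions are independent and Dirichlet$(c,\dots,c)$, where $c>0$. Fix $\epsilon>0$ and $N=N_\epsilon$, and suppose that:*

1. *once every state has $N$ actions, further actions raise no state's value by more than $\epsilon$;*
2. *the true model $M$ of the first $N$ actions at each state is drawn from $f(\cdot\,|\,\mathcal C)$, where $\mathcal C$ is any class with $f(\mathcal C)>0$;*
3. *every state $s$ has outcomes $o_1,o_2$ with $T(s,o_1)=T(s,o_2)$ and $R(s,o_1)\ne R(s,o_2)$.*

*If the queries continue forever, then with probability one, from some query onward, the optimal policy over the available actions is $\epsilon$-optimal relative to the full action set.*

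*Proof.* Fix $s$, and let $E$ be the event that $s$ never has more than $N$ actions. By assumption 1 and the finiteness of $\mathcal S$, it suffices to show $\Pr(E)=0$.[2]

*The expected score tends to zero.* A selected state gains an action, so for each $m$, at most $m|\mathcal S|$ queries select a state with $m$ or fewer actions. At every other query, even the highest score is at most $B/m$. Hence $W_k(s)\to0$ on every run, and $\mathbb E\,W_k(s)\to0$ by bounded convergence.

*The score dominates a product.* Order the outcomes in assumption 3 so that $\Delta=R(s,o_1)-R(s,o_2)>0$. Take the sample attaining $\hat V(s,1)$ and move its $o_2$-probability to $o_1$. Its value rises by $\Delta$ times that probability and remains at most $V_{max}(s,1)$. A product of probabilities is at most any one of its factors, so

$$W_k(s)\ \ge\ \frac{\Delta}{|\mathcal A_{s,k}|+2}\prod_{a\in\mathcal A_{s,k}}\ \prod_{j=1}^J\hat P_j(o_2|s,a).\tag{1}$$

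*On $E$, the means of the factors stay away from zero.* Let $x_{a,n}$ count $o_2$ among the first $n$ outcomes of $(s,a)$,[3] and put

$$\mu=\min_{a\le N}\ \inf_{n\ge0}\ \frac{c+x_{a,n}}{Oc+n}.$$

Each of these $N$ sequences has positive terms and, by the strong law of large numbers, converges almost surely to $P(o_2|s,a)$. This limit is positive almost surely under $f$, and therefore under $f(\cdot\,|\,\mathcal C)$. Thus $0<\mu\le1$ almost surely.

Given $\mathcal F_k$, the factors in (1) are independent, so their conditional means multiply. On $E$ there are at most $NJ$ of these means, each at least $\mu$. Off $E$ the score is nonnegative. Therefore, almost surely,[4]

$$\mathbb E[W_k(s)\,|\,\mathcal F_k]\ \ge\ \frac{\Delta}{N+2}\,\mu^{NJ}\,\mathbf 1_E.\tag{2}$$

Taking expectations and letting $k\to\infty$ gives $\mathbb E[\mu^{NJ}\mathbf 1_E]=0$. Since $\mu>0$ almost surely, $\Pr(E)=0$. □

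[2] If the queries stop on some runs, remove those runs from $E$ and set $W_k=0$ after the last query.

[3] As in the usual stack model for bandits (Lattimore and Szepesvári 2020, Section 4.6), given $M$ we draw in advance an infinite i.i.d. sequence of outcomes for each $a\le N$, and reveal its next term whenever $(s,a)$ is tried. This preserves the law of the process and defines $x_{a,n}$ for every $n$.

[4] This is a pointwise comparison of two random variables. We never condition on $E$, and neither $E$ nor $\mu$ needs to be determined by $\mathcal F_k$.

## Comparison and Scope

**Steps Removed** Written out in full, the original argument needs three steps that do not occur here.

- It must pass from the maximum over actions to one fixed action, although the maximizer can change between queries. The product in (1) covers all actions and samples at once.
- For an action tried finitely often, it must turn a non-vanishing probability at each query into an almost sure statement, as the conditional Borel–Cantelli lemma does. Inequality (2) concerns a single query.
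- For an action tried infinitely often, it needs the posterior samples to converge to the truth. We use only their means, and $\mu$ bounds those means however often the action is tried, so no cases arise.

The only limit theorems that remain are bounded convergence and the strong law for coin flips.

**Weaker Assumptions** Assumption 2 served only to give $P(o_2|s,a)>0$ for $a\le N$. The conclusion therefore holds for every fixed model with this property at each state, whether or not it was drawn from the prior. We may also derive (1) at timestep $H$ in place of timestep $1$. No continuation value enters there, so the requirement $T(s,o_1)=T(s,o_2)$ in assumption 3 can be dropped.
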